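# Scale-Equivariant Imaging Without Exact Recovery: The Logarithmic Price of Self-Supervised Super-Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scale-equivariant imaging (SEI) trains super-resolution and deblurring networks on degraded images alone. Its justification assumes that a degraded image determines the clean one. Its identification theorem also zooms out by the whole upsampling rate, although its loss zooms out by a factor of at most two. We ask whether small zooms can teach a large upsampling when exact recovery is impossible, and at what cost. For bandlimited and pixel-averaging cameras and any stationary scale-invariant image distribution, we prove that noiseless SEI with gradient stopping has a single fixed point, the posterior mean. Removing gradient stopping creates a bias, which we compute exactly for ideal filters, and noise destroys uniqueness. We then give a modified loss that handles noise and whose value at its fixed point is the supervised mean squared error. For $r$-fold super-resolution of pixel averages, trained on $L\times L$ low-resolution crops, it attains the best excess risk in any class of local networks up to a factor $O(1+\log r/\log L)$. No algorithm achieves a factor of smaller order.

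## I. Introduction

Super-resolution and deblurring aim to estimate an image $x$ from measurements

$$y=Ax+\varepsilon, \tag{1}$$

where $A$ is a convolution followed by subsampling by $r\ge1$, and $\varepsilon$ is independent white Gaussian noise of variance $\sigma^2$. Many plausible images usually explain the same measurements. Supervised training with the squared error then learns their conditional average, the posterior mean.

Scanvic, Davies, Abry and Tachella [1] showed that scale invariance can replace ground truth. Their method downscales the output of a network by a factor $1/2$ or $3/4$, measures it again, and uses the resulting pair as a training example. No gradient is propagated through that pair. In their experiments SEI comes close to supervised learning, and gradient stopping is worth between 1.3 and 4.4 dB.

Their theory leaves two gaps. First, the loss is motivated by assuming that $y$ essentially determines $x$. Otherwise the network is trained on its own over-smoothed outputs, which are not samples of the image distribution. Second, their identification theorem zooms out by at least the full upsampling rate. Used literally, it requires training images $r$ times wider than the receptive field of the network.

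In this work, we ask whether a small zoom can teach an arbitrarily large upsampling without exact recovery, and how much is lost compared with supervised learning. Our contributions are as follows.

1. We determine what the SEI loss learns. Without noise, its only fixed point is the posterior mean (Theorem 2). With noise, it leaves the missing details undetermined (Theorem 1). Without gradient stopping, it has an explicit bias (Theorem 3).

2. We propose a loss whose only fixed point is the posterior mean at every noise level. It also estimates the true error of that estimator and has guarantees for arbitrary classes of networks (Theorem 4).

3. We show that learning from $L\times L$ low-resolution crops multiplies the best excess risk by $\Theta(1+\log r/\log L)$ in the worst case (Theorems 5 and 6). The lower bound holds for all algorithms, even with infinitely many crops.

## II. Related work

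*a) Equivariant imaging:* Equivariant imaging [2] is supported by identification theorems for sets of signals [1], [3]. These do not describe the estimator selected by the loss, and recent accounts leave its relation to supervised learning open [4], [5]. The closest guarantee is for equivariant splitting [4], a different loss that learns the posterior mean given part of the measurements, under a rank condition. Our results concern the posterior mean given all the measurements, at their true noise level.

*b) Patch recurrence:* Zero-shot super-resolution [6] uses the measurements as targets and further degraded copies as inputs. It also increases the resolution gradually by retraining on its own outputs, without a guarantee. The operator that turns one capture into a more distant capture by the same camera is derived in [7], [8]. It is our operator $G$ below.

*c) Gradient stopping:* Our analysis reads SEI as fixed-horizon temporal-difference learning [9], [10], with scale in the role of time. It is classical in that field that differentiating through a random target causes bias [11]. Shen et al. [12] characterize stationary points of stop-gradient regression for a fixed input law. In SEI the input law depends on the network, which is the issue in Theorems 1 and 2. Daras et al. [13] use a related bootstrap across noise levels.

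*d) Oracle inequalities:* Error bounds for restricted classes go back to [14]. Our weights play the role of the emphasis in [15], Theorem 4(b) is an analogue of the bound in [16], and our energy identity is related to [17]. Selection by pairwise tournaments appears in [18], [19]. Lower bounds on approximation factors are known for abstract fixed-point equations [20]. Theorem 6 needs a different construction, since the instance must be a stationary scale-invariant image and the learner knows the exact law of its crops.

## III. Learning without exact recovery

Images are real arrays on $\mathbb Z^2$. As usual for scale-invariant models [21], their laws are specified up to an additive constant. We assume throughout that the field $\nabla x$ of differences between adjacent pixels is stationary and square integrable. For jointly periodically stationary fields, $\langle a,b\rangle$ is the average of $\mathbb E\,a[u]b[u]$ over one period. We call $\|a\|^2=\langle a,a\rangle$ the *power* of $a$.

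**Definition 1 (Resampler).** A resampler of rational rate $s>0$ is a map $(Ka)[u]=\sum_v k(u,v)a[v]$ whose rows sum to one and whose entries decay faster than any power of $|u/s-v|$. It must be periodic: for some positive integer $M$ with $sM\in\mathbb Z$, we have $k(u+sMp,v+Mp)=k(u,v)$ for all $p\in\mathbb Z^2$.

We assume that $A$ is a resampler.

**Definition 2 (Admissible downscaling).** A resampler $D$ of rate $s<1$ is admissible with depth $n\ge1$ if:

- **(A1)** $\nabla Dx$ has the same law as $\nabla x$.
- **(A2)** $AD=GA$ for a resampler $G$, whose $\ell^2$ operator norm is at most one if $\sigma>0$.
- **(A3)** $D$ never increases power, and $D^n=BA$ for a resampler $B$.

Condition (A1) is scale invariance. By (A2), moving the camera away reveals nothing new. By (A3), no detail is missing after $n$ downscalings. Two examples show the scope of these conditions. In both, (A1) holds if the continuous scene $z$ has second moments and its law, modulo constants, is invariant under translations and under $z\mapsto\Sigma_sz=z(\cdot/s)$.

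*Bandlimited camera.* As in [1], let $x$ sample $\varphi*z$ on $\mathbb Z^2$ and let $Ax$ sample $h*z$ on $r\mathbb Z^2$. The real Schwartz filters have integral one and bandwidths $\xi_h<\xi_\varphi\le1/2$, with $\xi_h\le 1/(2r)$. Suppose that $|\hat h|$ and $|\hat\varphi|$ are positive inside their bands and nonincreasing along rays. Take $A,D,G,B$ to be the alias-free resamplers with responses

$$\frac{\hat h(\xi)}{\hat\varphi(\xi)},\qquad \frac{\hat\varphi(\xi/s)}{\hat\varphi(\xi)},\qquad \frac{\hat h(\xi/s)}{\hat h(\xi)},\qquad \frac{\hat\varphi(\xi/s^n)}{\hat h(\xi)},$$

extended by zero. They are smooth once $s^n\xi_\varphi<\xi_h$. Multiplying responses gives the identities in (A2) and (A3). By Parseval's identity, $D$ and $G$ have $\ell^2$ norm at most $s$, which gives the norm conditions.

*Pixel-averaging camera.* Let $x$ average $z$ over square cells, let $D$ average $2\times2$ blocks, and let $A=D^n$, so that $r=2^n$. Then $G=D$ and $B=I$. This camera has aliasing.

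An *estimator* is any map of the form

$$f(y)[ru+p]=y[u]+F_p\big(\nabla y[u+\cdot]\big),\qquad p\in\{0,\dots,r-1\}^2, \tag{2}$$

with $F$ Borel. Thus it commutes with pixel shifts and with adding a constant. We only consider estimators of finite risk $\mathcal R(f)=\|f(y)-x\|^2$. The risk is minimized by the *posterior mean* $f^*$, given by $F_p^*=\mathbb E[x[p]-y[0]\mid\nabla y]$. The *excess risk* is

$$\mathcal E(f)=\mathcal R(f)-\mathcal R(f^*)=\|f(y)-f^*(y)\|^2 .$$

The fields $f(y)-f^*(y)$ form a Hilbert space $\mathcal H$.

Let $D$ be drawn from a finite family, each member with positive probability, and let $\alpha>0$. With a frozen copy $g$ of the network and fresh noise $\varepsilon_1$ distributed as $\varepsilon$, the expected SEI loss is

$$\mathcal L_{\rm SEI}(f\mid g)=\|A(f(y)-x)\|^2+\alpha\,\mathbb E_D\big\|f\big(ADg(y)+\varepsilon_1\big)-Dg(y)\big\|^2 . \tag{3}$$

The first term is the quantity estimated by Stein's unbiased risk estimator (SURE) in [1].

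**Definition 3 (Fixed point).** An estimator $f$ is a fixed point of a loss $\mathcal L$ if it minimizes $\mathcal L(\cdot\mid f)$.

The loss is a convex quadratic in its first argument, so these are exactly the stationary points of training with gradient stopping. We first show that invariance alone does not determine them.

**Theorem 1.** *Let $\nabla x$ be mixing, and let the transformations in (3) be any resamplers satisfying (A1). Suppose that none of the fields $\nabla ADx$ is almost surely a function of $\nabla y$. Let $v\in\mathcal H$ satisfy $Av=0$. Then, for all but finitely many $t\in\mathbb R$, the loss $\mathcal L_{\rm SEI}$ has a fixed point with $f(y)=f^*(y)+tv$.*

The reason is that an unrestricted estimator can tell synthetic measurements from real ones. The theorem applies to admissible downscalings whenever the noise in $Gy$ cannot be removed exactly. It also applies to shifts with an aliasing camera, unless the shifted measurements can be recovered exactly. Noiseless downscaling behaves differently.

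**Theorem 2.** *Let $\sigma=0$ and let every transformation in (3) be admissible. Then $f$ is a fixed point of $\mathcal L_{\rm SEI}$ if and only if $f(y)=f^*(y)$ almost surely.*

No low-dimensionality or injectivity is required, and the depth $n$ is arbitrary. The synthetic targets are over-smoothed, but the tower property of conditional expectation makes them unbiased given the synthetic inputs.

Ideal filters allow an exact account of gradient stopping. For the next theorem, describe the scene by jointly stationary fields $z_j$ on $\mathbb R^2$, each of finite power and with spectrum in the ring $s^{1-j}\le\|\xi\|_2<s^{-j}$. Scale invariance means that $(\Sigma_sz_{j-1})_{j\in\mathbb Z}$ has the law of $(z_j)_{j\in\mathbb Z}$. We observe the rings $j\le0$ without noise and want the rings $j\le n$. Downscaling applies $\Sigma_s$ and discards the rings above $n$. Let $\gamma_j$ be the power of the posterior mean of $z_j$.

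**Theorem 3.** *Among translation-equivariant estimators that leave the observed rings unchanged, $f\mapsto\mathcal L_{\rm SEI}(f\mid f)$ has a unique minimizer. Its excess risk is*

$$\sum_{\ell=1}^{n-1}\frac{\ell(2\ell+1)}{6(\ell+1)}(\gamma_\ell-\gamma_{\ell+1})\ \in\ \Big[\frac\Gamma4,\frac\Gamma3\Big],\qquad \Gamma=\sum_{j=1}^n(\gamma_j-\gamma_n). \tag{4}$$

If the finest ring is unpredictable, so that $\gamma_n=0$, then $\Gamma$ is the whole gain of supervised learning over sinc interpolation. Removing gradient stopping forfeits between a quarter and a third of that gain, whatever the image distribution.

## IV. Proposed method

Fix an admissible $D$ of depth $n$. We make two changes to SEI.

*a) Synthetic measurements:* We compute the synthetic input directly from the data:

$$\tilde y=Gy+\varepsilon',\qquad \varepsilon'\sim\mathcal N\big(0,\sigma^2(I-GG^\top)\big), \tag{5}$$

with $\varepsilon'$ independent of $(x,\varepsilon)$. Since $Gy=ADg(y)+G(y-Ag(y))$, this adds the downscaled measurement residual back to the input used by SEI. Real and synthetic inputs now have the same law modulo constants.

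*b) Pyramid loss:* We apply the equivariance term at every level of a pyramid:

$$\mathcal L(f\mid g)=\|D^n(f(y)-x)\|^2+\sum_{k=0}^{n-1}\big\|D^k\big(f(\tilde y)-Dg(y)\big)\big\|^2 . \tag{6}$$

The first term equals $\|B(Af(y)-Ax)\|^2$. It is observable when $\sigma=0$, and otherwise it is estimated by a weighted SURE [22].

*c) Comparing two networks:* For nonconvex classes, we let two networks compete with their average as the frozen copy:

$$\Delta(f,g)=\mathcal L\Big(f\,\Big|\,\frac{f+g}2\Big)-\mathcal L\Big(g\,\Big|\,\frac{f+g}2\Big). \tag{7}$$

**Theorem 4.** *Let $\sigma\ge0$, and let $\mathcal C$ be a nonempty class of estimators.*

*(a) The posterior mean is the only fixed point of $\mathcal L$, and $\mathcal L(f^*\mid f^*)=\mathcal R(f^*)$.*

*(b) If $\mathcal C$ is closed and convex, exactly one $\hat f\in\mathcal C$ minimizes $\mathcal L(\cdot\mid\hat f)$ over $\mathcal C$. It satisfies*

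$$\mathcal E(\hat f)\le(n+1)\inf_{\mathcal C}\mathcal E .$$

*Projected gradient descent in $\mathcal H$, with gradient stopping and step $1/(2n+2)$, multiplies the squared distance to $\hat f$ by at most $n/(n+1)$ at each iteration.*

*(c) For any $\mathcal C$, if $\hat f$ minimizes $\sup_{g\in\mathcal C}\Delta(\cdot,g)$ over $\mathcal C$ to within $\kappa\ge0$, then*

$$\mathcal E(\hat f)\le15(n+1)\inf_{\mathcal C}\mathcal E+3\kappa .$$

By (a), the training loss at the unrestricted fixed point reports the true test error, including the error in frequencies that are never observed.

## V. Learning from small crops

We now consider the pixel-averaging camera with $r=2^n$, under (A1). The learner sees only $L\times L$ crops of $y$, each modulo a constant. An estimator has *window* $w$ if $F$ in (2) depends only on differences within a $w\times w$ square containing the origin. Members of a class share the same square.

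**Theorem 5.** *Let $\mathcal C$ have window $w$, let $L\ge2w$, and put*

$$\nu=1+\left\lceil\frac{\log_2r}{\lfloor\log_2(L/w)\rfloor}\right\rceil .$$

*(a) For any known $\sigma\ge0$, the law of one crop suffices to select $\hat f\in\mathcal C$ with the risk bounds of Theorem 4(b) and (c), with $n+1$ replaced by $\nu$.*

*(b) Suppose that $\sigma=0$, that $\mathcal C$ is finite, and that $|f(y)-x|\le1$ pixelwise almost surely for all $f\in\mathcal C$. From $N$ independent crops one can select $\hat f\in\mathcal C$ such that, with probability at least $1-\delta$,*

$$\mathcal E(\hat f)\le C\nu\min_{\mathcal C}\mathcal E+C\nu^2\,\frac{\log(|\mathcal C|/\delta)}N, \tag{8}$$

*where $C$ is an absolute constant.*

In particular, if the posterior mean has window $w$, then crops of side $2w$ determine it for every upsampling rate. The statistical term in (8) grows at most like $\log^2r$. By comparison, zooming out by $r$ needs crops of side $rw$ and divides the number of input pixels by $r^2$.

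For $L\ge w^2$ we have $\nu=O(1+\log r/\log L)$. This order cannot be improved.

**Theorem 6.** *There is an absolute constant $C$ with the following property. Let $\sigma=0$, $L\ge24$ and $r=2^n\ge L^C$. There exist two image distributions, indexed by $\theta=\pm1$, and two estimators $f_\pm$ with window 24, such that:*

- *both distributions satisfy (A1), and their $L\times L$ crops have the same law;*
- *$\mathcal E_\theta(f_\theta)\le\mathcal R_\theta(f_\theta)\le C\log L/\log r$ for each $\theta$;*
- *every estimator $f$ with window $L$ satisfies $\mathcal E_+(f)+\mathcal E_-(f)\ge1/32$.*

Any learner, even a randomized one with infinitely many independent crops, has the same output law in both cases. On one of them its expected excess risk is at least $1/64$. This exceeds the best excess risk in $\{f_+,f_-\}$, or in its convex hull, by a factor of order $\log r/\log L$. When $r<L^C$, the trivial factor one for selection within a class already has the right order. For $w\ge24$ and $L\ge w^2$, the worst-case price of self-supervision is therefore

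$$\Theta\Big(1+\frac{\log r}{\log L}\Big).$$

## VI. Conclusion

Scale-equivariant imaging does not need exact recovery. With gradient stopping, small zooms propagate the posterior mean to arbitrarily fine scales. A change to the synthetic input extends this to noisy data, and a pyramid loss attains the optimal approximation factor on small crops.

The results assume exact invariance and a downscaling matched to the camera, which the bicubic implementation in [1] only approximates. Theorem 1 concerns unrestricted estimators, so it does not predict failure for a particular architecture. We do not prove that gradient descent on network weights solves the nonconvex problem in Theorem 4(c), and we have not tested the new loss experimentally.

## Appendix

### A. Preliminaries

Every field below, or its field of increments, has second moments bounded uniformly over pixels. The series defining resamplers therefore converge absolutely almost surely, and in $L^2$ for fields of finite power.

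Truncation to large squares transfers $\ell^2$ statements to power, since boundary terms are negligible by rapid decay. A resampler $K$ of rate $s$ multiplies the pixel count by $s^2$. Hence its adjoint for $\langle\cdot,\cdot\rangle$ is $K^*=s^{-2}K^\top$, and $\|Ka\|\le s^{-1}\|K\|_{\ell^2\to\ell^2}\|a\|$.

For estimators $f$ and $g$, write

$$\eta=x-f^*(y),\qquad e=f(y)-f^*(y),\qquad d=g(y)-f^*(y).$$

Let $D$ be admissible and let $\tilde y$ be as in (5). If $a$ is a function of $(\nabla x,\varepsilon)$, let $\tilde a$ be the same function of $(\nabla Dx,G\varepsilon+\varepsilon')$.

**Lemma 1.** *The fields $\tilde a$ and $a$ have the same law, and*

$$f(\tilde y)-Dg(y)=\tilde e-Dd+(D\eta-\tilde\eta). \tag{9}$$

*For $v\in\mathcal H$, every pixel of $\tilde v$ is orthogonal in $L^2$ to every pixel of $\eta$ and of $\tilde\eta$. Every pixel of $D\eta-\tilde\eta$ is orthogonal to every pixel of $\eta$.*

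*Proof.* The field $G\varepsilon+\varepsilon'$ is white Gaussian noise of variance $\sigma^2$, independent of $x$. With (A1), this gives the equality of laws. By (A2), $\tilde y=A(Dx)+G\varepsilon+\varepsilon'$. Thus $f(\tilde y)-Dx=\tilde e-\tilde\eta$, while $Dg(y)-Dx=D(d-\eta)$. Subtracting gives (9).

By stationarity and the definition of $f^*$,

$$\mathbb E[\eta[u]\mid\nabla y,\varepsilon']=0,\qquad \mathbb E[\tilde\eta[u]\mid\nabla\tilde y]=0$$

for every $u$. The field $\tilde v$ is a function of $\nabla\tilde y$, and hence of $(\nabla y,\varepsilon')$. The field $D\eta-\tilde\eta=f^*(\tilde y)-Df^*(y)$ is also a function of $(\nabla y,\varepsilon')$. The orthogonality relations follow. ∎

These relations hold for all pairs of pixels, so they survive the application of resamplers to either field.

### B. Proofs

**Proof of Theorem 1.** For an array $y'$, let $\Pi(y')$ be the upper limit of the averages of $|\nabla y'|^2$ over centered squares. This is a shift-invariant Borel function of $\nabla y'$.

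Put $g_t(y)=f^*(y)+tv$ and $y_{D,t}=ADg_t(y)+\varepsilon_1$. The joint shifts of $(\nabla x,\varepsilon,\varepsilon_1)$ along a common period are mixing. By the ergodic theorem, almost surely

$$\Pi(y)=\|\nabla y\|^2,\qquad \Pi(y_{D,t})=\|\nabla ADg_t(y)\|^2+\|\nabla\varepsilon\|^2 .$$

The second expression is a polynomial in $t$ of degree at most two. By (A1) and Pythagoras' theorem, its value at $t=0$ is $\|\nabla y\|^2-\|\nabla AD\eta\|^2$. The hypothesis says that $\nabla AD\eta\ne0$. The polynomial therefore equals $\|\nabla y\|^2$ for at most two values of $t$ for each $D$. Exclude those values.

On the set $\{\Pi=\|\nabla y\|^2\}$, define $f=g_t$. This fixes the synthetic pairs, whose inputs lie outside that set almost surely. It also minimizes the first term of (3), because $Av=0$ and the pixels of $\eta$ are orthogonal to functions of $\nabla y$.

Now draw $D$, draw $u$ uniformly in a period, and set

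$$Y'=\nabla y_{D,t}[u+\cdot],\qquad X'=\big((Dg_t(y))[ru+p]-y_{D,t}[u]\big)_p .$$

The second term of (3) is $\alpha r^{-2}\,\mathbb E|F(Y')-X'|^2$. Outside $\{\Pi=\|\nabla y\|^2\}$, define $F$ as a Borel version of $\mathbb E[X'\mid Y']$. Then $f$ minimizes both terms of $\mathcal L_{\rm SEI}(\cdot\mid f)$. ∎

**Proof of Theorem 2.** Since $\sigma=0$, the field $A\eta=y-Af^*(y)$ is a function of $\nabla y$. It is also orthogonal to all such functions, so $A\eta=0$.

Let $f$ be a fixed point. We first show that it is consistent with the measurements. Define

$$v(y')=A^*\big(Af(y')-y'\big),$$

with $v=0$ where the series fail to converge absolutely. Then $f+tv$ is an estimator. Put $y_D=ADf(y)$ and $R_D=f(y_D)-Df(y)$. The field $R_D$ has finite power, because the competitor $F=0$ has finite loss. We have

$$v(y)=A^*A(f(y)-x),\qquad v(y_D)=A^*AR_D .$$

The derivative of $\mathcal L_{\rm SEI}(f+tv\mid f)$ vanishes at $t=0$, which reads

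$$\|A^*A(f(y)-x)\|^2+\alpha\,\mathbb E_D\|AR_D\|^2=0 .$$

Thus $A^*A(f(y)-x)=0$, and pairing with $f(y)-x$ gives $Af(y)=y$. It follows that $Ae=0$ and $y_D=GAf(y)=Gy=\tilde y$.

Next differentiate in the direction $f-f^*$. By Lemma 1,

$$0=2\,\mathbb E_D\langle\tilde e-De,\tilde e\rangle=\mathbb E_D\big[\|\tilde e-De\|^2+\|e\|^2-\|De\|^2\big].$$

Since $\|De\|\le\|e\|$, we get $De=\tilde e$ almost surely for each $D$. Hence $De$ has the law of $e$, and by induction so does $D^ne$. But $D^ne=BAe=0$, so $e=0$.

Conversely, suppose that $e=0$. Then $Af(y)=y$, so the first term of (3) is zero and $y_D=\tilde y$. By Lemma 1, the residual $D\eta-\tilde\eta$ is orthogonal to every perturbation $\tilde v$. Thus the second term is also minimal. ∎

**Proof of Theorem 3.** Identify a stationary field with its value at the origin. Let $U$ be the unitary operator of composition with the invertible measure-preserving map $(z_j)\mapsto(\Sigma_sz_{j-1})$. Let $\mathcal G_i$ be the $\sigma$-field generated by the rings $j\le i$. Then $Uz_j=z_{j-1}$. Moreover, $U$ maps the $\mathcal G_i$-measurable fields with spectrum in ring $j$ onto the $\mathcal G_{i-1}$-measurable fields with spectrum in ring $j-1$.

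An estimator is a list $a_1,\dots,a_n$ of $\mathcal G_0$-measurable fields, with $a_j$ in ring $j$. Put $a_0=z_0$ and $b_j=U^ja_j$. For $j\ge1$, the field $b_j$ ranges over the closed space $V_j$ of $\mathcal G_{-j}$-measurable fields in ring $0$. Distinct rings are orthogonal, so

$$\mathcal L_{\rm SEI}(f\mid f)=\alpha\sum_{j=1}^n\|Ua_j-a_{j-1}\|^2=\alpha\sum_{j=1}^n\|b_j-b_{j-1}\|^2,$$

while $\mathcal R(f)=\sum_{j=1}^n\|b_j-z_0\|^2$.

The spaces $V_0\supseteq\dots\supseteq V_n$ are nested. Let $\pi_\ell$ be the projection of $z_0$ onto $V_\ell\ominus V_{\ell+1}$ for $\ell<n$, and let $\pi_n$ be its projection onto $V_n$. The risk is minimized by $b_j^*=\sum_{\ell\ge j}\pi_\ell$. This is the posterior mean, because conditioning on $\mathcal G_{-j}$ commutes with translations and therefore preserves rings. In particular, $\|\pi_\ell\|^2=\gamma_\ell-\gamma_{\ell+1}$ for $1\le\ell<n$.

The loss splits over the same orthogonal spaces. In $V_n$, its unique minimizer is the constant sequence $\pi_n$. In $V_\ell\ominus V_{\ell+1}$, the sequence starts at $\pi_\ell$ and must vanish from index $\ell+1$ onward. Its sum of squared increments is uniquely minimized by equal increments. Therefore

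$$b_j=\pi_n+\sum_{\ell=j}^{n-1}\Big(1-\frac j{\ell+1}\Big)\pi_\ell .$$

The excess risk is

$$\sum_{j=1}^n\|b_j-b_j^*\|^2=\sum_{\ell=1}^{n-1}\|\pi_\ell\|^2\sum_{j=1}^{\ell}\frac{j^2}{(\ell+1)^2},$$

which is the sum in (4). Finally, $\Gamma=\sum_{\ell=1}^{n-1}\ell\|\pi_\ell\|^2$, and $\frac14\le\frac{2\ell+1}{6(\ell+1)}<\frac13$ for $\ell\ge1$. ∎

**Proof of Theorem 4.** For $a\in\mathcal H$ or $a=\eta$, define the lists

$$Pa=(\tilde a,D\tilde a,\dots,D^n\tilde a),\qquad Qa=(Da,\dots,D^na,0),$$

with inner products summed over the entries. Since $\tilde a$ has the law of $a$, telescoping and (A3) give

$$\|Pa\|^2-\|Qa\|^2=\|a\|^2,\qquad \|Pa\|^2\le(n+1)\|a\|^2 . \tag{10}$$

Put $\zeta=Q\eta-P\eta$. The first term of (6) equals $\|D^n(\tilde e-\tilde\eta)\|^2$, so (9) gives

$$\mathcal L(f\mid g)=\|Pe-Qd+\zeta\|^2 .$$

By Lemma 1, $\zeta$ is orthogonal to $Q\eta$ and to $Pv$ for every $v\in\mathcal H$. The first relation yields

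$$\mathcal L(f^*\mid f^*)=\|\zeta\|^2=\|P\eta\|^2-\|Q\eta\|^2=\|\eta\|^2=\mathcal R(f^*).$$

The second shows that the gradient of $\mathcal L(\cdot\mid f)$ at $f$ is $2Me$, where $M$ is the bounded operator on $\mathcal H$ defined by

$$\langle Me,v\rangle=\langle Pe-Qe,Pv\rangle .$$

By (10), $2\langle Me,e\rangle=\|e\|^2+\|Pe-Qe\|^2$. Also $2\langle Me,v\rangle\le\|Pe-Qe\|^2+\|Pv\|^2$. Subtracting gives the key inequality

$$2\langle Me,e-v\rangle\ge\|e\|^2-(n+1)\|v\|^2\qquad(e,v\in\mathcal H). \tag{11}$$

For (b), take $v=Me/(n+1)$ in (11). Rearranging gives

$$\Big\|e-\frac{Me}{n+1}\Big\|^2\le\frac n{n+1}\|e\|^2 .$$

The operator $M$ is linear and projection onto $\mathcal C$ is nonexpansive. The projected iteration is therefore a contraction with the stated rate. Its unique fixed point has error $\hat e$ characterized by $\langle M\hat e,\hat e-d\rangle\le0$ for all $g\in\mathcal C$. This is also the optimality condition for $\hat f$ to minimize $\mathcal L(\cdot\mid\hat f)$ over $\mathcal C$. Taking $v=d$ in (11) gives $\|\hat e\|^2\le(n+1)\|d\|^2$. Applying this to the class of all estimators completes (a).

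For (c), expanding (7) gives $\Delta(f,g)=\langle M(e+d),e-d\rangle$. Apply (11) to $e+d$ with $v=2d$:

$$\Delta(f,g)\ge\tfrac12\|e+d\|^2-2(n+1)\|d\|^2 . \tag{12}$$

Since $\Delta$ is antisymmetric, $\sup_f\Delta(g,f)\le2(n+1)\|d\|^2$ for every $g\in\mathcal C$. By the choice of $\hat f$, it follows that $\Delta(\hat f,g)\le2(n+1)\|d\|^2+\kappa$. Using (12) again,

$$\|\hat e+d\|^2\le8(n+1)\|d\|^2+2\kappa .$$

The inequality $\|\hat e\|^2\le\frac32\|\hat e+d\|^2+3\|d\|^2$ concludes the proof. ∎

**Proof of Theorem 5.** Put $m=\lfloor\log_2(L/w)\rfloor$ and $q=2^m$. The downscaling $D^m$ is admissible with depth $\nu-1$ and $G=D^m$. Use it in (5) and (6), and replace the first term of (6) by $\|A(f(y)-x)\|^2$.

The last entry of $Pa$ becomes $A\tilde a$. Since $\|D^{m(\nu-1)}a\|\le\|Aa\|\le\|a\|$, we now have

$$\|Pa\|^2-\|Qa\|^2\ge\|a\|^2,\qquad \|Pa\|^2\le\nu\|a\|^2 .$$

Thus (11), (12) and their consequences hold with $\nu$ in place of $n+1$.

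For (a), we express the loss through one crop. The noise $\varepsilon'$ is white with variance $\sigma^2(1-q^{-2})$. Following [23], put $y^\circ=D^my-\varepsilon'/(q^2-1)$. The noises in $y^\circ$ and $\tilde y$ are jointly Gaussian and uncorrelated, hence independent. So the first term of the loss equals $\|Af(\tilde y)-y^\circ\|^2$ up to a constant.

By stationarity, each of the $\nu$ terms is now the expectation of an average over the output block of one pixel of $\tilde y$. Evaluating $f(\tilde y)$ on that block uses $w\times w$ pixels of $\tilde y$, and hence a $qw\times qw$ square of $y$. That square also contains the windows of the $q\times q$ pixels needed to evaluate $D^mg(y)$ on the block. Since $qw\le L$, part (a) follows.

For (b), let $Z(f,g)$ be the resulting one-crop estimate of $\Delta(f,g)$. It is twice a sum of $\nu$ block averages. Each averages the product of a residual of $(f+g)/2$, bounded by $2$, with an entry of $P(e-d)$. Thus $|Z|$ is at most $4\nu$ times the block average of $|\tilde e-\tilde d|$. In particular,

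$$|Z|\le8\nu,\qquad \mathbb EZ^2\le16\nu^2\|e-d\|^2 .$$

Let $\Delta_N$ be the empirical mean of $Z$, and put $t=\log(|\mathcal C|^2/\delta)$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$ all pairs satisfy

$$\Delta_N\ge\Delta-\nu\|e-d\|\sqrt{\frac{32t}N}-\frac{11\nu t}N\ge\Delta-\tfrac18\|e-d\|^2-\beta,$$

where $\beta=75\nu^2t/N$. Combining (12) with $\|e-d\|^2\le2\|e+d\|^2+8\|d\|^2$ gives

$$\Delta_N(f,g)\ge\tfrac14\|e+d\|^2-3\nu\|d\|^2-\beta .$$

Let $\hat f$ minimize $\max_g\Delta_N(\cdot,g)$ over $\mathcal C$. As $\Delta_N$ is antisymmetric, the argument for Theorem 4(c) gives $\frac14\|\hat e+d\|^2\le6\nu\|d\|^2+2\beta$ for every $g\in\mathcal C$. This implies (8). ∎

**Proof of Theorem 6.** We build scenes in which faint coarse patterns predict a strong fine pattern, although no crop reveals the sign relating them. In this proof $m=\lceil\log_2L\rceil+1$, and $C$ denotes absolute constants. By hypothesis, we may assume that $n/m$ exceeds a large absolute constant.

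*Step 1: the distributions.* Let $\mathrm{sq}$ be the 1-periodic function equal to $1$ on $[0,\frac12)$ and to $-1$ on $[\frac12,1)$. For $b=\pm1$, put

$$p_b(t)=2\,\mathrm{sq}(t)+b\,\mathrm{sq}(t-\tfrac14).$$

On successive quarter periods, $p_+$ takes the values $(1,3,-1,-3)$ and $p_-$ takes the values $(3,1,-3,-1)$. Both change sign under a shift by $\frac12$.

For a small $\rho>0$, define the object of index $j$ by

$$o_j(t)=\theta b\,\mathrm{sq}\Big(\frac{t-\tau}{2^j}\Big)+\sum_{i=m+1}^{n+2}\rho^i\chi_i\,p_b\Big(\frac{t-\tau}{2^{j+i}}\Big).$$

Here $b$ and the $\chi_i$ are uniform signs, and $\tau$ is uniform on $[0,2^{j+n+2})$. They are all independent and are drawn afresh for each object. Call the first summand the *detail* and the others the *labels*. A summand of period $2^\ell$ is a *layer of level* $\ell$.

Let $J$ be independent and uniform on $\{1-n,\dots,2n\}$. The scene, modulo constants, is

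$$z(u_1,u_2)=\sum_{j\in J+3n\mathbb Z}o_j(u_1).$$

Let $x$ be its averages over cells of side $2^{-n}$. Then $y$ consists of its averages over unit cells.

Given $J$, there is at most one layer at each level. A layer of level $\ell$ averages to zero on any interval whose length is a multiple of $2^\ell$. It is constant on a given interval of length $\lambda$, except with probability at most $4\lambda2^{-\ell}$. Hence only levels above $-n$ contribute to $x$, and the series for $\nabla x$ converges almost surely and in $L^2$.

The uniform phases make $\nabla x$ stationary. Replacing $z$ by $z(2\,\cdot)$ lowers every index by one, which preserves the law of $J+3n\mathbb Z$. This proves (A1).

*Step 2: crops do not reveal $\theta$.* Consider a crop of side $2^m\ge2L$, condition on $J$, and fix one object. If $j\le0$, its detail vanishes in $y$, so its contribution does not involve $\theta$.

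If $j\ge1$, the jumps of each label are spaced by $2^{j+i-2}\ge2^m$. Each label therefore has at most one jump in the interior of the crop. Given $\tau$, that jump is a fixed multiple of either $\chi_i$ or $\chi_ib$. These signs, together with $\theta b$, are independent and uniform for either value of $\theta$.

So the contribution of each object, modulo constants, has a law that does not depend on $\theta$. By independence, the same is true of the whole crop.

*Step 3: a local predictor.* For $\tau\in\mathbb R/16\mathbb Z$, let $T_{b,\tau}\in\mathbb R^{16}$ list the averages of $p_b((\cdot-\tau)/16)$ over $[t,t+1]$ for $0\le t<16$. Its maximum norm is $3$.

The continuous map $(b,\tau)\mapsto T_{b,\tau}$ is injective. Indeed, each plateau gives a cyclic run of at least three equal entries, and an entry that straddles a jump differs from both neighbors. The cyclic order of the runs determines $b$. Their positions and the straddling entries determine $\tau$. By compactness, the inverse map is uniformly continuous.

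Along one row of $y$, put $\psi[t]=(y[t]-y[t+8])/2$ for $0\le t<16$. Suppose that $\|\psi\|_\infty\in[2\rho^i,4\rho^i]$ for some $i\in\{m+1,\dots,n+2\}$. This $i$ is unique when $\rho<1/2$. Choose measurably a pair $(\hat b,\hat\tau)$ for which $T_{\hat b,\hat\tau}$ is nearest to $\rho^{-i}\psi$. Let $F$ consist of the high-resolution cell averages of

$$\hat b\,\mathrm{sq}\big((u_1-\hat\tau)/2^{4-i}\big)$$

over the unit cell. If there is no such $i$, set $F=0$. Define $f_\theta$ by (2) with residual $\theta F$. It has window 24, and $|F_p|\le1$.

*Step 4: its risk.* A layer of level $\ell>-n$ and amplitude $a$ contributes at most $Ca\min(1,2^{-\ell/2})$ in $L^2$ to $x[p]-y[0]$. All labels together therefore contribute at most $Cn\rho$. The details of objects with index above $J$ contribute at most $C2^{-n}$, and those with index below $J$ contribute nothing. It remains to bound the difference $W$ between the contribution of the detail of $o_J$ and $\theta F_p$. Always $|W|\le3$.

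Layers of level at most $3$ cancel in $\psi$. This includes all layers of objects with index below $J$, since their levels are at most $J-3n+n+2\le2$. The objects with index above $J$ are constant on $[0,24]$, outside an event $\mathcal B$ whose probability given $J$ is at most $C4^{-n}$. Outside $\mathcal B$ there are three cases.

1. Suppose that $2-n\le J\le3-m$. The label $i=4-J$ exists and has level $4$. Hence $\|\rho^{-i}\psi-T_{b,\tau'}\|_\infty\le6\rho$, where $\tau'$ is $\tau$ or $\tau+8$ according to $\chi_i$. As $\rho\to0$, the predictor finds $i$ and $b$ exactly, and $\hat\tau\to\tau'$ uniformly. The period $2^J$ divides $8$, so $W\to0$ uniformly.

2. There are $m-2$ other values $J\le0$. Each has probability $1/(3n)$.

3. Suppose that $J\ge1$. Except with probability $C2^{-J}$, every layer of $o_J$ is constant on $[0,24]$. In that case $\psi=0$, $F=0$ and $W=0$.

Summing over $J$ and then taking $\rho$ small enough gives

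$$\mathcal R_\theta(f_\theta)\le C_0\,m/n$$

for an absolute constant $C_0$. This proves the second claim.

*Step 5: separation.* In the first case above, $F$ averages a square wave whose period spans at least four high-resolution cells and divides the unit length. At least half of its entries are therefore $\pm1$. Hence, in power,

$$\|F\|^2\ge\frac12\cdot\frac{n-m+2}{3n}\,(1-C4^{-n})\ge\frac1{16}.$$

Let $f$ have window $L$. Its window and that of $f_\pm$ fit in one square of side $2L$. By Step 2, the distances $\|f(y)-f_\pm(y)\|$ are the same under both distributions. Their sum is at least $2\|F\|\ge\frac12$. The triangle inequality under each distribution now gives

$$\sqrt{\mathcal E_+(f)}+\sqrt{\mathcal E_-(f)}\ge\frac12-2\sqrt{C_0m/n}\ge\frac14 .$$

Therefore $\mathcal E_+(f)+\mathcal E_-(f)\ge1/32$. ∎
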